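# On the complexity of variational inequalities under Jacobian similarity; the cost of a digit of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perakis and Zaretsky showed that a cutting plane method solves an $n$-dimensional variational inequality with the Jacobian similarity property in a number of iterations that grows like $n\ln(1/\varepsilon)$. We reduce the factor $n$ in two settings. In the first, the property holds, and the problem function may be evaluated, in a neighborhood of the feasible region measured in the seminorm of the symmetrized Jacobian. In the second, the feasible region is a polytope and the symmetrized Jacobian is positive definite. For a fixed similarity constant, and up to an additive term independent of $\varepsilon$, a deterministic method needs $O(\sqrt n\,\ln(1/\varepsilon))$ function values. A randomized method that also uses Jacobians needs $O(n^{1/6}\ln(1/\varepsilon))$ evaluations in expectation. Neither bound involves the size or the smoothness of the skew part of the Jacobian. For a fixed similarity constant of at least 4 and large $n$, the factor $\sqrt n$ is optimal among deterministic methods, including those that use Jacobians.

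**Key Words:** Variational inequalities, Jacobian similarity, Oracle complexity, Secant methods, Korn's inequality

**AMS Subject Classifications:** Primary 90C33; Secondary 90C60

## 1 Introduction

Equilibrium models with asymmetric interactions, such as traffic networks and games, lead to variational inequality problems (VIPs). Given a compact convex set $K\subseteq\mathbb R^n$ and a problem function $f$, the task is to find

$$x^*\in K \text{ such that } f(x^*)'(x-x^*)\ge 0 \text{ for all } x\in K. \tag{1}$$

Perakis and Zaretsky [13] added cuts based on second order information to the geometric framework of Magnanti and Perakis [10]. Their main hypothesis, Jacobian similarity, says that the symmetric parts of the Jacobian at any two points agree up to a factor $\rho$. Their main complexity result [13, Theorem 6] gives an $\varepsilon$-approximate solution in $O(nL_2)$ iterations for the best choices of centers. Here $L_2$ is $2\log(1/\varepsilon)$ plus logarithms of the problem data.

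Later work widened the scope of cutting plane methods. Nemirovski, Onn and Rothblum [12] treat monotone problems through accuracy certificates. Anagnostides et al. [1] obtain a polynomial method for Lipschitz problems under the Minty condition. Soleymani, Farina and Jaillet [15] solve Minty inclusions with $O(n\log(n/\varepsilon))$ resolvent calls. In all these bounds, each digit of accuracy costs at least order $n$ calls.

The known dimension-free bounds require other hypotheses. Karimireddy, Stich and Jaggi [8] prove linear convergence of Newton's method under a similarity condition when $f$ is a gradient. Chen and Wei [4] allow a known constant skew part. The quasi-Newton method of Jiang and Mokhtari [6] relies on a Lipschitz constant for $f$, and the optimal second order method of Zhang et al. [17] relies on one for $\nabla f$. The hypotheses of [13] bound neither constant, because their conditions on the Jacobian concern only its symmetric part. To our knowledge, order $n\ln(1/\varepsilon)$ has remained the best worst-case bound for this class.

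Our goal is to determine how the cost of a digit depends on $n$. For a fixed $\rho$, and leaving out additive terms that do not depend on $\varepsilon$, the contributions are as follows.

- If similarity holds in a neighborhood of $K$ on which $f$ can be evaluated (Assumption 2), then $O(\sqrt n\ln(1/\varepsilon))$ function values suffice. With randomly sampled Jacobians, $O(n^{1/6}\ln(1/\varepsilon))$ calls suffice in expectation (Theorem 1).
- If $K$ is a polytope and the symmetrized Jacobian is positive definite, the same bounds hold with no assumption and no evaluation outside $K$ (Theorem 2).
- For $\rho\ge4$ and large $n$, every deterministic method needs $\Omega(\sqrt n\ln(1/\varepsilon))$ calls in both settings, even if it uses Jacobians (Theorem 3). Randomization therefore lowers the complexity by a power of $n$.

Our bounds are polynomial in $\rho$, while the bound of [13] is logarithmic in $\rho$. They improve the coefficient of $\ln(1/\varepsilon)$ when $\rho^2\ln n=o(n)$. They do not cover problems for which similarity is known only on $K$ and either $K$ is not a polytope or the symmetrized Jacobian is singular.

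The rest of this section states the assumptions. Section 2 shows that $f$ is close to an affine map over many scales at once. Section 3 builds a method on this fact, and Section 4 derives its complexity. Section 5 proves the lower bound, and Section 6 concludes.

### 1.1 Preliminaries

#### 1.1.1 Approximate Solutions and the Oracle

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(c,r)$ for a closed Euclidean ball. For a square matrix $A$, let $\operatorname{sym}A=(A+A')/2$ and $\operatorname{skew}A=(A-A')/2$. We set $H(x)=\operatorname{sym}\nabla f(x)$, and $\|x\|_Q^2=x'Qx$ for $Q\succeq0$. Constants hidden in $O(\cdot)$ are absolute unless we say that a parameter is fixed.

**Definition 1** A point $x\in K$ is an *$\varepsilon$-approximate VIP solution* if its primal gap $C_p(x)=\max_{z\in K}f(x)'(x-z)$ is at most $\varepsilon$.

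An *oracle call* at $x$ returns $f(x)$ and $\nabla f(x)$. Complexity means the number of calls. Subproblems that involve only $K$ and known data are solved exactly, as in [13].

#### 1.1.2 Jacobian Similarity

**Definition 2** The function $f$ has the *Jacobian similarity* property on a set, with constant $\rho\ge1$, if $0\preceq H(y)\preceq\rho H(x)$ for all $x,y$ in that set.

We use the following form of this property.

**Assumption 1** *The set $K$ is nonempty, compact and convex, and $f$ is continuously differentiable. We are given $Q\succeq0$ and $\kappa\ge1$ such that, for all $x\in K$,*

$$Q\preceq H(x)\preceq\kappa Q. \tag{2}$$

Jacobian similarity implies (2) with $Q=H(x^0)/\rho$ and $\kappa=\rho^2$, for any $x^0\in K$. Conversely, (2) implies similarity with $\rho=\kappa$. On any convex set where (2) holds, integration along a segment gives

$$\|x-y\|_Q^2\le(f(x)-f(y))'(x-y)\le\kappa\|x-y\|_Q^2. \tag{3}$$

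We fix a solution $x^*$ of (1), which exists by compactness and continuity. By (1) and (3),

$$\|x-x^*\|_Q^2\le f(x)'(x-x^*)\quad\text{for all }x\in K. \tag{4}$$

For an invertible matrix $T$, replacing $K$ by $T^{-1}K$ and $f(x)$ by $T'f(Tx)$ preserves the gap and the constant $\kappa$. We may therefore take $Q=P'P$, where $P:\mathbb R^n\to\mathbb R^d$ selects the first $d=\operatorname{rank}Q$ coordinates.

Each upper bound uses one of the next two assumptions.

**Assumption 2** *For a given $h>0$, the function $f$ is continuously differentiable, satisfies (2), and may be evaluated on $U=K+\{z\mid\|z\|_Q\le h\}$.*

**Assumption 3** *The matrix $Q$ is positive definite. In coordinates with $Q=I$, we have $K=\{x\mid a_i'x\le b_i,\ i=1,\dots,m\}$ with $\|a_i\|=1$. We are given $\Gamma\ge1$ with the following properties.*

*(i) The set $K$ contains a ball of radius $1/\Gamma$ and has diameter at most $\Gamma$, and $\|f\|\le\Gamma$ on $K$.*

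*(ii) If some constraints have slack at most $\theta\le1/\Gamma$ at $x\in K$, then they are all active at some $\hat x\in K$ with $\|\hat x-x\|\le\Gamma\theta$.*

**Remark:** Every polytope, viewed in its affine hull, admits such a $\Gamma$. Let $\delta$ be the least positive slack at a vertex, and write $x$ as a convex combination of vertices. The vertices at which one of the chosen constraints is inactive have total weight at most $m\theta/\delta$. Removing them shows that (ii) holds whenever $\Gamma\ge 2m(1+\operatorname{diam}K)/\delta$. Only $\ln\Gamma$ will enter the bounds.

## 2 Affine Approximation of the Problem Function

### 2.1 A Basic Inequality

Condition (2) does not bound $\nabla f$. For a nonzero skew matrix $S$ with $\|S\|\le1/2$, the spiral $x+(\ln\|x\|)Sx$ has $\frac12I\preceq H\preceq\frac32I$, but its Jacobian is unbounded near the origin (see, for example, [9]). Note, however, that its skew part changes by only a bounded amount when the scale is halved.

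This behavior is typical, since fields with bounded symmetrized Jacobian satisfy a Zygmund condition (see Reimann [14]). We need a form of this fact with no dependence on the dimension.

**Lemma 1** *Suppose (2) holds on a convex set $C$ that has $Q$-diameter at most $\delta$ and contains a $Q$-ball of radius $R>0$. Let $x_i\in C$ and $\lambda_i\in\mathbb R$ satisfy $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$. Then, whenever $\|w\|_Q\le1$,*

$$\Big|w'\sum_i\lambda_if(x_i)\Big|\le\frac{\kappa\delta^2}{2R}\sum_i|\lambda_i|.$$

*In particular, if $C$ is a $Q$-ball of radius $R$, the bound is $2\kappa R\sum|\lambda_i|$.*

**Proof.** Let $z$ be the center of the ball, and put $y^\pm=z\pm Rw$ and $\phi(x,y)=(f(x)-f(y))'(x-y)$. Expanding gives

$$\phi(x,y^-)-\phi(x,y^+)=2R\,w'f(x)+(\text{an affine function of }x).$$

By (3), both terms on the left lie in $[0,\kappa\delta^2]$ for $x\in C$. Evaluate at $x_i$, multiply by $\lambda_i$ and add. The affine function cancels. ■

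The first consequence concerns the directions in which $Q$ vanishes.

**Lemma 2** *Under Assumptions 1 and 2, there are a skew matrix $G$, a vector $q$ and a map $g$ such that*

$$f(x)=P'g(Px)+Gx+q\ \text{ on }U,\qquad I\preceq\operatorname{sym}\nabla g\preceq\kappa I\ \text{ on }PU. \tag{5}$$

*The pair $(G,q)$ can be found from $n+1$ values of $f$. If $d=n$, we may take $G=0$ and $q=0$.*

**Proof.** If $Pw=0$, Lemma 1 with $C=U$ applies to every multiple of $w$. Thus $w'f$ preserves all affine dependences and is affine. The last $n-d$ rows of $\nabla f$ are therefore constant, and $n+1$ values determine them.

By (2), $H$ vanishes outside its leading $d\times d$ block. Outside that block, $\nabla f$ consequently agrees with a constant skew matrix $G$, whose leading block we set to zero. Since $U=PU\times\mathbb R^{n-d}$, the first $d$ components of $f(x)-Gx$ depend only on $Px$, and the others are constant. ■

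### 2.2 One Matrix for Many Scales

We next approximate $g$ by a single linear map. The loss of $\ln n$ parallels the behavior of quasi-linear maps in Banach space theory [7].

**Proposition 1** *Let $1\le d\le n$, and suppose $I\preceq\operatorname{sym}\nabla g\preceq\kappa I$ on $B(c,3R)\subseteq\mathbb R^d$. There is a skew matrix $S$ with the following properties.*

*(a) For all $p,\tilde p\in B(c,R)$ and $0<\ell\le2R$,*

$$\|g(\tilde p)-g(p)-S(\tilde p-p)\|\le\kappa\Big(49+6\ln\frac{2Rn}{\ell}\Big)\max\{\|\tilde p-p\|,\ell\}.$$

*(b) If $Z$ has columns $(g(c+Re_i)-g(c))/R$, where the $e_i$ are the coordinate vectors, then $\|\operatorname{skew}Z-S\|_F\le6\kappa(4+\ln n)\sqrt n$.*

**Proof.** Fix a unit vector $v$, and write $\Phi(a,t)=(g(a+tv)-g(a))/t$ for $a\in B(c,R)$ and $0<t\le 2R$.

If $t<R$, apply Lemma 1 to the points $a,\ a+tv,\ a+2tv$ in the ball $B(a+tv,t)\subseteq B(c,3R)$. This gives $\|\Phi(a,t)-\Phi(a,2t)\|\le4\kappa$.

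If $R\le t\le2R$, apply it in $B(c,3R)$ to the points $a+tv,\ a,\ c+Rv,\ c$, with coefficients $1/t,\ -1/t,\ -1/R,\ 1/R$. This gives $\|\Phi(a,t)-\Phi(c,R)\|\le24\kappa$.

At most $\log_2(2R/t)$ doublings bring $t$ into $[R,2R]$. Hence

$$\|\Phi(a,t)-\Phi(c,R)\|\le6\kappa\big(4+\ln(2R/t)\big). \tag{6}$$

Let $X$ be uniform on $B(c,R)$, and set $S_0=\mathbb E\nabla g(X)$. Let $[a_X,a_X+t_Xv]$ be the chord of the ball through $X$ in direction $v$. Integrating along chords gives

$$S_0v=\mathbb E\,\Phi(a_X,t_X),\qquad \mathbb E[1/t_X]=V_{d-1}/V_d,$$

where $V_j$ is the volume of a $j$-dimensional ball of radius $R$. The ball contains a double cone of volume $2RV_{d-1}/d$, so $\mathbb E[2R/t_X]\le d$. By (6) and Jensen's inequality,

$$\|S_0v-\Phi(c,R)\|\le6\kappa(4+\ln n). \tag{7}$$

Take $S=\operatorname{skew}S_0$, which does not depend on $v$. Part (b) follows from (7) with $v=e_i$.

For (a), let $t=\|\tilde p-p\|>0$. By (6), (7) and $\|S_0-S\|\le\kappa$, the error is at most $\kappa t(49+6\ln(2Rn/t))$. This proves (a) for $t\ge\ell$. The expression is increasing on $(0,2R]$, which proves (a) for $t<\ell$. ■

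## 3 A Secant Extragradient Framework

### 3.1 Motivation

By Proposition 1, for $k\ge\ln(en)$ the map $g(p)-Sp$ behaves like a function with Lipschitz constant $O(\kappa k)$ over $k$ consecutive scales. If $S$ were known, a splitting method would reduce the error by a factor $e^{k}$ in $O(\kappa k^2)$ steps. We therefore work in stages. Each stage estimates $S$ afresh, and $k$ is chosen to balance the cost of the estimate against the cost of using it.

The basic step is Tseng's modified forward-backward step [16]. When it fails, we apply a skew version of Broyden's update [2]. The idea of learning the matrix from rejected extragradient steps appears in Jiang and Mokhtari [6].

### 3.2 The Framework and Its Convergence

Throughout this section, $f$ has the form (5) and $p^*=Px^*$. A stage receives $c\in\mathbb R^d$ and $r>0$ such that

$$\|c-p^*\|\le r,\qquad I\preceq\operatorname{sym}\nabla g\preceq\kappa I\ \text{ on }B(c,6r). \tag{8}$$

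Given $k\ge\ln(e\kappa n)$, set

$$\tau=4000\kappa k,\qquad \ell=\frac{re^{-k}}{2\tau},\qquad K_c=\{x\in K\mid\|Px-c\|\le2r\}.$$

**One Stage of the Framework**

1. Choose a skew $d\times d$ matrix $A$, and set $p=c$.
2. Compute a solution $y$ of the VIP on $K_c$ with the monotone affine function
$$x\mapsto P'\big(g(p)+(A+\tau I)(Px-p)\big)+Gx+q.$$
Set $u=Py-p$, $\ w=g(Py)-g(p)-Au$, and $v=w-\tau u$.
3. (i) *Secant step.* If $\|w\|>\frac\tau2\max\{\|u\|,\ell\}$, set $A\leftarrow A+\dfrac{wu'-uw'}{2\|u\|^2}$ and return to Step 2.

   (ii) *Extragradient step.* Otherwise, if $\|u\|>\ell$, set $p\leftarrow p-v/\tau$ and return to Step 2.

   (iii) Otherwise stop and output $y$.

The secant step is well defined, since $u=0$ implies $w=0$.

**Definition 3** A skew matrix $S$ is *admissible* if, for all $p,\tilde p\in B(c,2r)$,

$$\|g(\tilde p)-g(p)-S(\tilde p-p)\|\le\frac\tau4\max\{\|\tilde p-p\|,\ell\}.$$

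The matrix of Proposition 1, with $R=2r$, is admissible. Indeed, $\ln(4rn/\ell)=k+\ln(32000\kappa nk)\le3k+9$, so

$$\kappa\big(49+6\ln(4rn/\ell)\big)\le121\kappa k<\tau/4. \tag{9}$$

**Proposition 2** *Suppose (8) holds. Let $S$ be admissible, and let $A_0$ be the matrix chosen in Step 1. The stage stops after at most $8\|A_0-S\|_F^2/\tau^2$ secant steps and $O(\kappa k^2)$ extragradient steps. Its output satisfies*

$$\|Py-p^*\|\le re^{-k},\qquad C_p(y)\le\Delta re^{-k},$$

*where $\Delta$ is the $Q$-diameter of $K$.*

**Proof.** The affine function in Step 2 takes the value $f(y)-P'v$ at $y$. Hence

$$f(y)'(y-x)\le v'P(y-x)\quad\text{for all }x\in K_c. \tag{10}$$

Since $x^*\in K_c$, inequality (4) yields

$$\|Py-p^*\|^2\le v'(Py-p^*). \tag{11}$$

*Extragradient steps.* The new point is $p^+=p-v/\tau=Py-w/\tau$, so $\|p^+-Py\|\le\|u\|/2$. Using (11) and $\tau\ge4$,

$$\begin{aligned}
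\|p^+-p^*\|^2&=\|p-p^*\|^2-\tfrac2\tau v'(Py-p^*)+\|p^+-Py\|^2-\|u\|^2\\
&\le\|p-p^*\|^2-\tfrac2\tau\big(\|Py-p^*\|^2+\|u\|^2\big)-\tfrac14\|u\|^2\\
&\le\big(1-\tfrac1\tau\big)\|p-p^*\|^2-\tfrac14\ell^2.
\end{aligned}$$

Thus $p$ stays in $B(p^*,r)\subseteq B(c,2r)$. Moreover, such a step can occur only while $\|p-p^*\|\ge\ell/2$. There are therefore at most $1+2\tau\ln(2r/\ell)=O(\kappa k^2)$ of them.

*Secant steps.* Put $E=S-A$ and $Y=wu'-uw'$. Admissibility and the test in (i) give $\|w-Eu\|\le\|w\|/2$. Since $E$ is skew,

$$\operatorname{tr}(E'Y)=2w'Eu\ge\|w\|^2,\qquad\|Y\|_F^2\le2\|w\|^2\|u\|^2.$$

It follows that

$$\Big\|E-\frac{Y}{2\|u\|^2}\Big\|_F^2\le\|E\|_F^2-\frac{\|w\|^2}{2\|u\|^2}\le\|E\|_F^2-\frac{\tau^2}{8}.$$

This bounds the number of secant steps.

*The output.* At termination, $\|v\|\le\frac32\tau\ell\le re^{-k}$, so (11) gives the first bound. In particular, $\|Py-c\|<2r$. For any $x\in K$, the point $y+t(x-y)$ then lies in $K_c$ for small $t>0$. Hence (10) holds for all $x\in K$, which gives the second bound. ■

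### 3.3 Approximation Schemes

It remains to choose $A_0$ and $k$.

#### 3.3.1 Scheme 1: Finite Differences

Scheme 1 takes $A_0=\operatorname{skew}Z$, with $Z$ as in Proposition 1(b) and $R=2r$. It uses

$$k=k_1=\max\{(n/\kappa)^{1/2},\ \ln(e\kappa n)\}.$$

**Proposition 3** *Under (8), a stage of Scheme 1 uses $O(\kappa k_1^2)$ values of $f$ and no Jacobians.*

**Proof.** Forming $Z$ takes at most $n+1$ values. Proposition 1(b) gives $\|A_0-S\|_F\le24\kappa k\sqrt n$, so there are at most $n$ secant steps. Each pass through Step 2 takes at most two values. Finally, $n\le\kappa k_1^2$. ■

#### 3.3.2 Scheme 2: Sampled Jacobians

Scheme 2 uses

$$k=k_2=\max\{(n/\kappa^2)^{1/6},\ \ln(e\kappa n)\},\qquad \nu=\lceil\sqrt n/k_2\rceil.$$

It draws $X_1,\dots,X_\nu$ independently from the normal distribution with mean $c$ and covariance $(r/(2n))^2I$, conditioned on $\|X_i-c\|<r$. It then takes

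$$A_0=\operatorname{skew}\Big(\frac1\nu\sum_{i=1}^{\nu}\nabla g(X_i)\Big).$$

An individual Jacobian may be arbitrarily far from every admissible matrix. Its variance, however, is controlled by the Gaussian Korn inequality (see Carrapatoso et al. [3]). We include the short proof.

**Lemma 3** *Let $\psi:\mathbb R^d\to\mathbb R^d$ be continuously differentiable with compact support, and let $X\sim N(0,\sigma^2I)$. Then*

$$\mathbb E\|\nabla\psi(X)-\mathbb E\nabla\psi(X)\|_F^2\le4\,\mathbb E\|\operatorname{sym}\nabla\psi(X)\|_F^2.$$

**Proof.** By scaling and mollification, assume that $\sigma=1$ and that $\psi$ is smooth. Let $\varphi(x)=\psi(x)-\mathbb E\psi-(\mathbb E\nabla\psi)x$. Its Hermite expansion starts in degree two, so $\mathbb E\|\varphi\|^2\le\frac12\mathbb E\|\nabla\varphi\|_F^2$. Gaussian integration by parts gives

$$0\le\mathbb E(X'\varphi-\operatorname{div}\varphi)^2=\mathbb E\|\varphi\|^2+\mathbb E\operatorname{tr}\big((\nabla\varphi)^2\big).$$

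Every square matrix satisfies $\operatorname{tr}(A^2)=2\|\operatorname{sym}A\|_F^2-\|A\|_F^2$. Hence $\mathbb E\|\nabla\varphi\|_F^2\le4\,\mathbb E\|\operatorname{sym}\nabla\varphi\|_F^2$. The last expectation is the variance of $\operatorname{sym}\nabla\psi$, which is at most its second moment. ■

**Proposition 4** *Under (8), a stage of Scheme 2 makes $O(\kappa k_2^2)$ oracle calls in expectation.*

**Proof.** Translating and scaling both the argument and the value of $g$, we may assume that $c=0$ and $2r=1$. Let $S$ be the matrix of Proposition 1 with $R=1$, and set

$$\sigma=\frac1{4n},\qquad\beta=62\kappa\ln(en),\qquad g_0(p)=g(p)-g(0)-Sp.$$

Apply Proposition 1(a) with $\sigma$ in place of $\ell$. On the unit ball it gives

$$\|g_0\|\le\beta,\qquad\|g_0(\tilde p)-g_0(p)\|\le\beta(\|\tilde p-p\|+\sigma).$$

Choose a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\chi=1$ on $B(0,1/2)$ and $\|\nabla\chi\|\le3$. The field $\psi=\chi g_0$, extended by zero, satisfies on all of $\mathbb R^d$

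$$\|\operatorname{sym}\nabla\psi\|_F\le\kappa\sqrt n+3\beta=O(\kappa\sqrt n),\qquad\|\psi(\tilde p)-\psi(p)\|\le4\beta(\|\tilde p-p\|+\sigma).$$

Let $X\sim N(0,\sigma^2I)$ and $J=\mathbb E\nabla\psi(X)$. For a unit vector $v$, write $X=X^\perp+\sigma\xi v$, where $\xi$ is standard normal and independent of $X^\perp$. Integration by parts in $\xi$ gives

$$\|Jv\|=\sigma^{-1}\big\|\mathbb E\big[\xi\,(\psi(X)-\psi(X^\perp))\big]\big\|\le4\beta\,\mathbb E(\xi^2+|\xi|)\le8\beta.$$

Thus $\|J\|\le496\kappa k$. By (9), the matrix $\tilde S=S+\operatorname{skew}J$ is admissible.

Markov's inequality gives $\Pr(\|X\|\ge1/2)\le1/(4n)$. Since $\nu\le n$, the event that $\nu$ unconditioned samples all have norm below $1/2$ has probability at least $3/4$. On this event, $\nabla g(X_i)=S+\nabla\psi(X_i)$. Conditioning on it increases the expectation of a nonnegative quantity by a factor of at most $4/3$. Independence and Lemma 3 therefore give

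$$\mathbb E\|A_0-\tilde S\|_F^2\le\frac43\cdot\frac{4(\kappa\sqrt n+3\beta)^2}{\nu}=O(\kappa^2n/\nu).$$

By Proposition 2, the expected number of calls is

$$O\Big(\nu+\frac{n}{\nu k^2}+\kappa k^2\Big)=O\Big(\frac{\sqrt n}{k}+\kappa k^2\Big).$$

This is $O(\kappa k^2)$, because $k_2^3\ge\sqrt n/\kappa$. ■

## 4 Complexity Analysis

### 4.1 Preliminaries and Key Properties

We use cutting planes only over a limited range of scales. The next lemma is the standard certificate argument (see [12]).

**Lemma 4** *Suppose Assumption 1 holds. Let $C\subseteq K$ be a compact convex set containing $x^*$, with $|f(x)'(y-z)|\le V$ for all $x,y,z\in C$. For $0<\delta\le1/2$, a point $\bar x\in C$ with $\|\bar x-x^*\|_Q^2\le\delta V$ can be found from $O(n\ln(1/\delta))$ values of $f$ on $C$.*

**Proof.** Work in the affine hull of $C$. Let $x_i$ be the center of gravity of the current set, and keep the part where $f(x_i)'(x-x_i)\le0$. If this linear function vanishes on $C$, then (4) shows that we may output $x_i$.

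Otherwise, by Grünbaum's theorem [5], each cut retains at most a fraction $1-1/e$ of the volume. After $O(n\ln(1/\delta))$ cuts, less than a fraction $\delta^n$ remains. For each $z\in C$, some point of $z+\delta(C-z)$ has then been removed, so $\min_if(x_i)'(x_i-z)\le\delta V$.

The minimax theorem gives convex weights with $\sum\lambda_if(x_i)'(x_i-z)\le\delta V$ for all $z\in C$. Set $\bar x=\sum\lambda_ix_i$, take $z=x^*$, and apply (4) and convexity. ■

For polytopes we also need a modulus of continuity that is valid up to the boundary.

**Lemma 5** *Suppose Assumptions 1 and 3 hold. Let $0<s_0\le1$ and $\Lambda=8\kappa\Gamma^4\log_2(2/s_0)$. If $x,y\in K$, $s\ge s_0$ and $\|x-y\|\le s$, then $\|f(x)-f(y)\|\le\Lambda s$.*

**Proof.** For $z\in K$ and $0<t\le1$, put $\Phi(t)=(f(x+t(z-x))-f(x))/t$. The set $x+t(K-x)$ has diameter at most $t\Gamma$ and contains a ball of radius $t/\Gamma$. Lemma 1 gives $\|\Phi(t/2)-\Phi(t)\|\le2\kappa\Gamma^3$. Since $\|\Phi(1)\|\le2\Gamma$, for $t=2^{-j}$ we obtain

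$$\|f(x+t(z-x))-f(x)\|\le2\kappa\Gamma^3(j+1)t. \tag{12}$$

If $s\Gamma>1$, the claim follows from $\|f\|\le\Gamma$. Otherwise choose $j\ge0$ with $t=2^{-j}\in[s\Gamma,2s\Gamma)$. Let $B(o,1/\Gamma)\subseteq K$, and set $\tilde o=o+(1-t)(x-y)/t\in K$. Then $x+t(o-x)=y+t(\tilde o-y)$. Applying (12) at $x$ and at $y$ gives $\|f(x)-f(y)\|\le4\kappa\Gamma^3(j+1)t\le\Lambda s$. ■

### 4.2 Complexity Bounds

In the two theorems below, $k=k_1$ for Scheme 1 and $k=k_2$ for Scheme 2. The coefficient of $\ln(1/\varepsilon)$ is, respectively,

$$\kappa k_1=\max\{\sqrt{\kappa n},\ \kappa\ln(e\kappa n)\},\qquad\kappa k_2=\max\{\kappa^{2/3}n^{1/6},\ \kappa\ln(e\kappa n)\}.$$

With Scheme 1, the method is deterministic and uses only values of $f$. With Scheme 2, the output is always correct and the bound is on the expected number of calls.

**Theorem 1** *Suppose Assumptions 1 and 2 hold. Let $\|f\|\le M$ on $K$, and let $D$ and $\Delta$ be the Euclidean diameter and the $Q$-diameter of $K$. For every $\varepsilon>0$, an $\varepsilon$-approximate VIP solution can be computed with*

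$$O\Big(n\ln\big(2+MD/h^2\big)+\kappa k^2+\kappa k\ln\big(2+\Delta^2/\varepsilon\big)\Big)$$

*oracle calls. The first term can be omitted if $Q\succ0$ and $h\ge6\Delta$.*

**Proof.** If $Q$ is singular, first obtain the representation (5) from Lemma 2. If $\Delta=0$, then $g(Px)$ is constant on $K$, and one more call determines $f$ on $K$.

Otherwise let $r=\min\{\Delta,h/6\}$. We need $\bar x\in K$ with $\|\bar x-x^*\|_Q\le r$. If $h\ge6\Delta$, any feasible point will do. If not, apply Lemma 4 with $C=K$ and $V=MD$.

Start a stage at $c=P\bar x$. After each stage, replace $(c,r)$ by $(Py,re^{-k})$. Condition (8) holds every time, by Proposition 2 and because $c\in PK$ and $6r\le h$. After $\max\{1,\lceil\ln(\Delta^2/\varepsilon)/k\rceil\}$ stages, the gap is at most $\varepsilon$. Propositions 3 and 4 bound the cost of each stage. ■

**Example:** Suppose (2) holds on $\mathbb R^n$ with $Q\succ0$ and fixed $\kappa$, and let $L=\ln(2+\Delta^2/\varepsilon)$. Scheme 1 needs $O(n+\sqrt n\,L)$ calls, and Scheme 2 needs $O(n^{1/3}+n^{1/6}L)$.

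For polytopes we can dispense with Assumption 2. The idea is to guess a face and run the framework inside it. The guess can fail only at scales close to the slack of some constraint at $x^*$.

**Theorem 2** *Suppose Assumptions 1 and 3 hold, and let $0<\varepsilon\le1$. An $\varepsilon$-approximate VIP solution can be computed with*

$$O\Big((mn+\kappa k)\big(k+\ln(m\Gamma)\big)+\kappa k\ln(3/\varepsilon)\Big)$$

*oracle calls, all at points of $K$.*

**Proof.** Let $W=(e^k\Gamma\ln(3/\varepsilon))^{C_0}$, and let $\Lambda$ be the constant of Lemma 5 for $s_0=\varepsilon/W^4$. Since $e^k\ge e\kappa$, a sufficiently large absolute constant $C_0\ge1$ ensures that $W\ge20\Gamma\Lambda$.

The method proceeds in rounds. A round starts from $c\in K$ with $\|c-x^*\|\le r$, and it produces a feasible point within $r/W$ of $x^*$. We begin with $r=\Gamma$ and stop once $r\le\varepsilon/W$. At that point, (1) and Lemma 5 give

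$$C_p(c)\le\|f(c)\|\,\|c-x^*\|+\Gamma\|f(c)-f(x^*)\|\le\Gamma(1+\Lambda)\varepsilon/W\le\varepsilon.$$

There are at most $3+\ln(1/\varepsilon)/\ln W$ rounds, and $r/W^3\ge s_0$ in each of them.

*The cutting plane procedure.* Let $C$ consist of the points of $K\cap B(c,r)$ at which $f(c)'x$ is within $2\Lambda r^2$ of its minimum over that set. For $z\in K\cap B(c,r)$,

$$f(c)'(x^*-z)\le(f(c)-f(x^*))'(x^*-z)\le2\Lambda r^2,$$

so $x^*\in C$. By Lemma 5, we may apply Lemma 4 with $V=4\Lambda r^2$. The choice $\delta=1/(4\Lambda W^2)$ completes the round within a known budget of $N_c=O(n\ln W)$ calls.

*The face procedure.* Each round first tries a cheaper procedure. Let

$$\mathcal I=\{i\mid b_i-a_i'c\le2r\},\qquad E=\{x\mid a_i'x=b_i,\ i\in\mathcal I\},\qquad F=K\cap E.$$

Consider the VIP on $F$, in orthonormal coordinates on $E$, with $f$ projected onto the directions of $E$. Run $\lceil\ln(2W^3)/k\rceil$ stages, starting from the projection of $c$ onto $E$ with radius $2r$. Let $y$ be the result. If $E$ is a single point, let $y$ be that point.

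Accept $y$ if it is feasible and $-f(y)$ is within distance $r/W$ of the normal cone of $K$ at $y$. By (4), an accepted point satisfies $\|y-x^*\|\le r/W$.

Switch to the cutting plane procedure if a step is undefined, if a point outside $K$ is about to be queried, if $N_c$ calls have been used, or if $y$ is rejected. Every round is therefore correct and costs at most $2N_c$ calls.

*Regular rounds.* Call a round *regular* if none of the slacks $s_i=b_i-a_i'x^*$ lies in $[r/W^3,Wr]$. Each constraint spoils at most five rounds, so at most $5m$ rounds are not regular. We claim that in a regular round the face procedure succeeds when it is allowed to finish.

In such a round, $\mathcal I=\{i\mid s_i<r/W^3\}$. Assumption 3(ii) gives $\hat x\in F$ with $\|\hat x-x^*\|\le\Gamma r/W^3$. Also, $-f(x^*)$ is a nonnegative combination of the vectors $a_i$, $i\in\mathcal I$. It is therefore orthogonal to the directions of $E$, and it belongs to the normal cone of $K$ at every point of $F$.

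Let $x_F$ solve the VIP on $F$. Inequality (4) for that problem gives

$$\|\hat x-x_F\|^2\le f(\hat x)'(\hat x-x_F)=(f(\hat x)-f(x^*))'(\hat x-x_F).$$

By Lemma 5, it follows that $\|x_F-x^*\|\le2\Lambda\Gamma r/W^3\le r$. The projection of $c$ onto $E$ is thus within $2r$ of $x_F$.

All balls required by (8) lie within $14r$ of $x_F$, and hence within $15r$ of $x^*$. The constraints outside $\mathcal I$ have slack above $Wr$ at $x^*$, so these balls of $E$ lie in $F$. Thus (8) holds in every stage, and $\|y-x_F\|\le r/W^3$. Another use of Lemma 5 gives

$$\|f(y)-f(x^*)\|\le3\Lambda^2\Gamma r/W^3\le r/W.$$

So $y$ is accepted, which proves the claim.

*Counting the calls.* In a regular round, the uninterrupted face procedure costs $O(\kappa k\ln W)$ calls, in expectation for Scheme 2. Switching after $N_c$ calls at most doubles this cost. The total is therefore

$$O\big(mn\ln W+\kappa k\ln(W/\varepsilon)\big).$$

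To finish, substitute the value of $W$ and use $mn\ln\ln(3/\varepsilon)\le\ln(3/\varepsilon)+mn\ln(mn)$ and $\ln n\le k$. ■

## 5 A Lower Bound for Deterministic Methods

We now show that the coefficient $\sqrt{\kappa n}$ cannot be improved without randomization. The proof combines the classical resisting oracle for linear equations (see Nemirovski [11]) with the spiral of Section 2.1. The spiral lets the adversary insert a hard linear problem, remove it again, and repeat at a smaller scale.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $4\le\kappa\le n/\ln^2n$ and $0<\varepsilon<1$, and let $K$ be a compact convex set containing $B(0,1)$. Let $\mathcal F$ be the class of continuously differentiable maps on $\mathbb R^n$ with $I\preceq H\preceq\kappa I$ everywhere and $f(x)=2x$ for $\|x\|\ge1$. A deterministic method that finds an $\varepsilon$-approximate VIP solution for every $f\in\mathcal F$ makes at least*

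$$c_0\sqrt{\kappa n}\,\ln(1/\varepsilon)-n$$

*oracle calls for some $f\in\mathcal F$. This holds even if it may query values and Jacobians anywhere in $\mathbb R^n$.*

**Proof.** Set $N=\lfloor n/2\rfloor$, $s=\sqrt{\kappa n}$ and $T=12(\ln\kappa+s/\kappa)$.

*Transitions.* There are continuously differentiable functions $\alpha,\theta$ on $\mathbb R$ with

$$(\alpha,\theta)=(2,0)\text{ on }(-\infty,0],\qquad(\alpha,\theta)=(2,s)\text{ on }[T,\infty),$$

$$2\le\alpha\le\kappa/2,\qquad|\dot\alpha|+|\dot\theta|\le\alpha/3.$$

To obtain them, raise $\ln\alpha$ to $\ln(\kappa/2)$ over an interval of length $6\ln\kappa$. Then raise $\theta$ to $s$ over an interval of length $12s/\kappa$, and finally lower $\alpha$ in the same way as it was raised.

Let $S$ be skew with $\|S\|\le1$. Consider $x\mapsto(\alpha I+\theta S)x$, where $\alpha$ and $\theta$ are evaluated at $\pm\ln\|x\|$ plus a constant. Its Jacobian is

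$$\alpha I+\theta S\pm(\dot\alpha I+\dot\theta S)\frac{xx'}{\|x\|^2}.$$

The symmetric part is within $\alpha/3$ of $\alpha I$, and therefore

$$\tfrac43I\preceq H\preceq\tfrac{2\kappa}3I. \tag{13}$$

*One phase.* The adversary reports $2I$ for every Jacobian; we make these answers true at the end. It maintains a function that satisfies (13) and agrees with all reported values. It also maintains a ball $B(c,r)$ that contains no past query and on which the function equals $2(x-c)$. Initially the function is $2x$ and the ball is $B(0,1)$.

A phase answers $N$ queries and changes the function only inside the current ball. By translation and scaling, assume that $c=0$ and $r=1$. Set $r_1=e^{-T}$ and $b=r_1/6$. Choose a smooth cutoff $\chi$, supported in $B(0,r_1)$, with $\chi=1$ on $B(0,r_1/2)$ and $\|\nabla\chi\|\le3/r_1$.

For orthonormal vectors $u_1,\dots,u_N$ still to be chosen, let

$$S=\tfrac12\sum_{j<N}(u_ju_{j+1}'-u_{j+1}u_j'),$$

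so that $\|S\|\le1$. On the unit ball define

$$f(x)=(\alpha I+\theta S)x-\chi(x)\,b\,u_1,\qquad\text{with }\alpha,\theta\text{ evaluated at }\ln(1/\|x\|). \tag{14}$$

On the support of $\chi$, the first term is $(2I+sS)x$, and the Jacobian of the second has norm at most $1/2$. Hence (13) still holds.

When the $j$th query $x^j$ of the phase arrives, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to $x^1,\dots,x^j$. This is possible because $2N\le n$. Then $u_i'x^j=0$ for all $i\ge j$. Consequently, $f(x^j)$ depends only on $u_1,\dots,u_j$, and the adversary can report it.

Let $\bar x=(2I+sS)^{-1}bu_1$, so that $\|\bar x\|\le r_1/12$. The coordinates $z_i=u_i'\bar x$, with $z_{N+1}=0$, satisfy

$$2z_1+\tfrac s2z_2=b,\qquad z_{i-1}=z_{i+1}+\tfrac4sz_i\quad(2\le i\le N).$$

Backward induction gives $|z_i|\le e^{4N/s}|z_N|$. Therefore

$$|z_N|\ge\frac{be^{-4N/s}}{2+s/2}=:2r_2.$$

Every query of the phase is orthogonal to $u_N$, so none lies in $B(\bar x,r_2)$. This ball is contained in $B(0,r_1/2)$, and on it (14) equals $(2I+sS)(x-\bar x)$.

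Put $r_3=r_2e^{-T}$. On $B(\bar x,r_2)$, replace $f$ by

$$(\alpha I+\theta S)(x-\bar x),\qquad\text{with }\alpha,\theta\text{ evaluated at }\ln(\|x-\bar x\|/r_3).$$

The new function is continuously differentiable, satisfies (13), and agrees with all reported values. It equals $2(x-\bar x)$ on $B(\bar x,r_3)$, which becomes the next ball. Since $\ln n\le\sqrt{n/\kappa}$, there is an absolute constant $C_1$ such that

$$\ln(1/r_3)=2T+\ln12+4N/s+\ln(2+s/2)\le C_1\sqrt{n/\kappa}.$$

*The Jacobians.* Run $J$ phases. If the method stops earlier, treat its output as a further query and repeat that query as needed. Let $B(c_J,r_J)$ be the final ball, in the original coordinates. Near each distinct query point $a$, add to $f$ the term

$$\zeta(\|x-a\|)\,(2I-\nabla f(a))(x-a).$$

Here $\zeta$ is smooth with values in $[0,1]$, equals 1 near zero, vanishes beyond a small radius, and satisfies $|t\dot\zeta(t)|\le\eta$. Such a function exists for every radius and every $\eta>0$, since it may vary arbitrarily slowly in $\ln t$.

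The added term preserves $f(a)$ and makes the Jacobian at $a$ equal to $2I$. As the radius and $\eta$ tend to zero, the new symmetric part is uniformly close to $(1-\zeta)H(a)+2\zeta I$ on the support of the term. By (13), it can be kept between $I$ and $\kappa I$. The term vanishes if $\|a\|\ge1$. For the other queries, choose the supports to be disjoint, contained in the open unit ball, and away from $c_J$. The resulting function belongs to $\mathcal F$, vanishes at $c_J$, and agrees with every answer.

*The gap.* Suppose the method makes fewer than $JN$ calls on this function. Then its output $x$ lies outside $B(c_J,r_J)$. Since $c_J\in K$ is a solution, (4) gives

$$C_p(x)\ge r_J^2\ge\exp\big(-2C_1J\sqrt{n/\kappa}\big).$$

Take the largest integer $J\ge0$ for which the right side exceeds $\varepsilon$. The method must make at least $JN$ calls, and $J\ge\ln(1/\varepsilon)\sqrt{\kappa/n}/(2C_1)-1$. The theorem follows because $n/3\le N\le n$. ■

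**Remarks:**

1. The class $\mathcal F$ is uniformly bounded on $K$. For $\|x\|\le1$ and a unit vector $w$, monotonicity gives $w'f(x)\le w'f(x+2w)\le6$. Thus $\mathcal F$ satisfies Assumptions 1 and 2, and also Assumption 3 when $K$ is a polytope, with data independent of $\varepsilon$.

2. For $4\le\kappa\le n/\ln^2n$, we have $\kappa k_1=O(\sqrt{\kappa n})$. Theorems 1–3 then show that the deterministic complexity of $\mathcal F$ is $\Theta(\sqrt{\kappa n}\,\ln(1/\varepsilon))$ for all sufficiently small $\varepsilon$. When $K$ is a polytope, this remains true if queries are confined to $K$.

## 6 Conclusions

Jacobian similarity constrains only the symmetric part of the Jacobian, but it also limits how quickly the skew part can change from one scale to the next. One affine model can therefore be reused over many digits of accuracy. Under Assumption 2 or Assumption 3, and for a fixed similarity constant, this lowers the coefficient of $\ln(1/\varepsilon)$ in the bound of Perakis and Zaretsky from $n$ to $\sqrt n$. In the range of Theorem 3, no deterministic method does better. Sampling Jacobians lowers the coefficient further, to $n^{1/6}$.

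Two questions remain open. We do not know the optimal exponent for randomized methods. We also do not know whether a coefficient sublinear in $n$ is possible when similarity holds only on $K$, and either $K$ is not a polytope or $H$ is singular.
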